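\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\m}{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{Second-Order Separation for Arbitrary Finite-Alphabet Sources over Gaussian and Non-Resonant Discrete Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy transmission of $O(n)$ source letters over $n$ channel uses, with no assumption on the joint distribution of the letters. The source and reproduction alphabets are finite, and the distortion is additive and satisfies a mild no-ties condition. The channel is either the AWGN channel, or a discrete memoryless channel with positive entries, a unique optimal input distribution and positive dispersion. The slope $-\lambda$ of the rate-distortion function at the operating point tends to a finite nonzero limit, which for a discrete channel must avoid a countable set of resonant values. We show that the expected total distortion of every code exceeds Shannon's bound by at least $(1-o(1))\sqrt{nV\log n}/\lambda$, where $V$ is the channel dispersion. For irreducible aperiodic hidden Markov sources, separation attains this bound. Moreover, any code that approaches Shannon's bound can be replaced, with vanishing loss in any given bounded figure of merit, by a variable-rate quantizer followed by a channel code that does not depend on the source. For the binary symmetric channel with Hamming distortion, the lower bound fails for some source at every resonant slope.
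\end{abstract}

\section{Introduction}

Two arguments are commonly made for joint source-channel coding (JSCC) at finite blocklength. One is that a joint code can degrade gracefully, whereas a digital code has a threshold. The other is that real sources have memory, which a joint decoder can use against the noise. This paper shows that, for finite alphabets and under the conditions stated below, no amount of memory lets a code near Shannon's bound avoid the threshold.

An encoder maps a source sequence $S\in\m S^m$ with distribution $p$ to a channel input $X=f(S)$ of length $n$. The decoder observes the output $Y$ of a memoryless channel with capacity $C$ and dispersion $V$, and produces $\hat S=g(Y)\in\hat{\m S}^m$. The distortion is $d(S,\hat S)=\sum_j d(S_j,\hat S_j)$. Shannon's bound is
\[
\E d(S,\hat S)\ge \mathsf D(nC),\qquad \mathsf D(R)\triangleq\min\{\E d(S,\tilde S): I(S;\tilde S)\le R\}.
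\]

For memoryless sources, the second-order behavior of the excess-distortion probability at a single threshold was found in \cite{wik,kv}. The expected distortion is harder, since favorable and unfavorable noise realizations may cancel, as they do when uncoded transmission is optimal \cite{grv}. Kochman, Ordentlich and Polyanskiy \cite{kop} showed that they do not cancel for fair bits sent over a binary symmetric channel (BSC) with $n/m>1$. They proved that the per-letter gap is $\Omega(n^{-1/2})$, noted that separation gives $O(\sqrt{\log n/n})$, and asked whether the threshold effect responsible for the difference is shared by all good schemes. For Markov sources, second-order JSCC results are available in the lossless case \cite{yh}. In the lossy case even the rate-distortion function has no known closed form in general; see \cite{kri} for recent bounds.

We answer the question of \cite{kop} for arbitrary $p$, without stationarity, ergodicity or any knowledge of the rate-distortion function. We need finite alphabets, $m=O(n)$, a tie-free distortion measure, and a slope tending to a finite nonzero limit. On the AWGN channel nothing else is required. On a discrete channel with positive entries, a unique optimal input and $V>0$, we exclude countably many slopes. In this setting we prove a lower bound on the expected distortion whose constant is exact for irreducible aperiodic hidden Markov sources. We also prove that a near-optimal code can be imitated by a digital one under any bounded figure of merit.

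As in \cite{kop}, we compare two receivers of the same codeword. Ours have equal quality and almost the same noise. Their reconstructions must be close, as otherwise they could be combined to beat the rate-distortion function. We deduce that the reconstruction hardly depends on the noise at all, and from this that every source sequence has a threshold.

Section~\ref{sec:results} states the results and outlines the proof. Section~\ref{sec:rigid} shows that near-optimal reconstructions ignore the noise, and Section~\ref{sec:thr} derives the threshold. The main theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:aux} contains auxiliary results, and Section~\ref{sec:disc} discusses what remains open.

\section{Main Results and Main Technical Contribution}\label{sec:results}

Logarithms are natural, $d_H$ is Hamming distance, $\Phi$ is the standard normal distribution function, and $W_x$ is the law of the output given the input sequence $x$. For $\lambda>0$ let
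\[
L(p)\triangleq\min_{P_{\tilde S|S}}\big[I(S;\tilde S)+\lambda\E d(S,\tilde S)\big]=\min_{Q}\ \E\Big[-\log\sum_{\hat s}Q(\hat s)e^{-\lambda d(S,\hat s)}\Big].
\]
If $-1/\lambda$ is a slope of $\mathsf D$ at $nC$, then $L(p)-nC=\lambda\mathsf D(nC)$. By rate-distortion duality \cite{csi74} there is a function $\jmath$, the tilted information, with
\begin{equation}\label{eq:dual}
\E\jmath(S)=L(p),\qquad \sum_s p(s)e^{\jmath(s)-\lambda d(s,\hat s)}\le1\quad\text{for all }\hat s.
\end{equation}
Conversely, any function satisfying this inequality has mean at most $L(p)$.

We call $d$ \emph{tie-free} if there is no distribution $\mu$ on $\m S$ for which two different reproduction letters both minimize the $\mu$-average distortion and have equal distortion at every point of the support of $\mu$. Hamming distortion is tie-free. So is $|s-\hat s|^a$, $a>0$, on any finite set $\m S=\hat{\m S}\subset\mathbb R$.

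Let $\mathbb G$ be the additive group generated by the numbers $d(s,a)-d(s,b)-d(s',a)+d(s',b)$, over all letters $s,s',a,b$. For a discrete channel $W$ with positive entries, $\lambda$ is \emph{resonant} if some letters $x,x',y,y'$ satisfy
\begin{equation}\label{eq:res}
\log\frac{W(y|x)W(y'|x')}{W(y'|x)W(y|x')}\in\lambda\mathbb G\setminus\{0\}.
\end{equation}
Only countably many $\lambda$ are resonant.

\begin{definition}\label{def:set}
The setting is \emph{admissible} if the following hold.
\begin{enumerate}
\item The alphabets $\m S,\hat{\m S}$ are fixed and finite, $d\ge0$ is fixed, finite and tie-free, and $m\le Kn$ for a constant $K$.
\item The channel is fixed. It is either the AWGN channel with unit noise variance and $\|f(s)\|^2\le n\Gamma$ for all $s$, where $\Gamma>0$, or a discrete memoryless channel (DMC) with positive entries, a unique capacity-achieving input distribution, and $V>0$.
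\item The parameter $\lambda=\lambda_n$ tends to a limit in $(0,\infty)$. For a DMC, the limit is not resonant.
\end{enumerate}
\end{definition}

Unless stated otherwise, the setting is admissible, and the sources $p$ and codes $(f,g)$ form an arbitrary sequence indexed by $n$. Put $b_n=\sqrt{nV\log n}$.

\begin{theorem}\label{thm:mean}
In an admissible setting, every sequence of sources and codes satisfies
\[
\lambda\,\E d(S,\hat S)\ge L(p)-nC+(1-o(1))\,b_n .
\]
\end{theorem}

\begin{corollary}\label{cor:hmm}
Let $n=\rho m$, and let $D^*_n$ be the least expected per-letter distortion for a stationary source with distortion-rate function $D(R)=\lim_m\mathsf D(mR)/m$. Suppose that the left derivative of $D$ at $\rho C$ is $-1/\lambda<0$ and that the setting is admissible. Then
\[
D_n^*-D(\rho C)\ge(1+o(1))\,\frac{\rho}{\lambda}\sqrt{\frac{V\log n}{n}} .
\]
If the source is a letterwise function of an irreducible aperiodic finite Markov chain, then equality holds and is attained by fixed-rate separation.
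\end{corollary}

For Hamming distortion and a $\mathrm{BSC}(\delta)$ with $0<\delta<1/2$, put $\beta=\log\frac{1-\delta}{\delta}$. Then $\lambda$ is resonant exactly when $\beta/\lambda$ is an integer. For fair bits, $\lambda=\log\frac{1-D}{D}$ with $D=D(\rho C)$. Corollary~\ref{cor:hmm} thus closes the gap in \cite{kop} for every $\rho>1$ with $D>0$, and covers all $\rho<1$ except a sequence tending to zero.

To treat other figures of merit, define the \emph{excess} of a realization by
\[
\xi\triangleq\lambda d(S,\hat S)-\jmath(S)+nC .
\]
Shannon's bound gives $\E\xi\ge0$. A \emph{digital scheme} quantizes $S$ to a positive integer, sends the integer with a channel code, and looks up a reconstruction $\tilde S$ in a table.

\begin{theorem}\label{thm:sim}
In an admissible setting there are channel codes for the positive integers, depending only on the channel and on $n$, with the following property. For every sequence of sources and codes, all rewards $\psi_n:\m S^m\times\hat{\m S}^m\to[0,1]$, and every positive $\eta_n\to0$, some digital schemes using these channel codes satisfy
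\[
\E\psi_n(S,\tilde S)\ge\E\big[\psi_n(S,\hat S)\,1\{\xi\le\eta_nn\}\big]-o(1).
\]
If $\E\xi=o(n)$, the same holds without the indicator.
\end{theorem}

The reward need not be additive or related to $d$. The quantizer has variable rate, so there is no conflict with the loss of fixed-rate separation found in \cite{wik,kv}.

\subsection{The Threshold Theorem}

Define the information density and the \emph{slack} of a code by
\[
\imath\triangleq\log\frac{W(Y|X)}{P_Y(Y)},\qquad \ell\triangleq\imath+\lambda d(S,\hat S)-\jmath(S)=\xi+\imath-nC .
\]
By \eqref{eq:dual}, $\E e^{-\ell}\le1$. Hence $\E\max(-\ell,0)\le1$, and the mean slack
\[
\gamma\triangleq\E\ell=I(S;Y)+\lambda\E d(S,\hat S)-L(p)
\]
is nonnegative. Both theorems follow from the next one.

\begin{theorem}\label{thm:thr}
In an admissible setting, take any sequence of sources and codes and any positive $\eta_n\to0$. There are functions $r:\m S^m\to\mathbb R$ and numbers $a_n=o(\sqrt n)$ such that, for large $n$ and all $t\ge1$, with probability at least $1-4e^{-t^2}-3n^{-3}$,
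\begin{align}
\imath&\le r(S)+ta_n,\label{eq:up}\\
\imath&\ge r(S)-ta_n\quad\text{or}\quad\ell>\eta_nn.\label{eq:down}
\end{align}
\end{theorem}

Thus each source sequence is effectively sent at a rate $r(s)$. Favorable noise delivers no more than $r(s)$ nats. Noise that cannot support $r(s)$ nats causes an almost linear slack.

\subsection{Outline of the Proof}

We first show that $\gamma=o(n)$ implies $H(\hat S|S)=o(n)$. Refreshing a fraction $u$ of the noise changes only $O(un)+o(n)$ letters of $\hat S$. For Gaussian noise this suffices, because $O(u^{-1/2})$ such steps lead to independent noise. For a DMC it shows that a typical output affects boundedly many letters of $\hat S$. Changing that output multiplies the posterior by a channel likelihood ratio, and by near-optimality also by the exponential of a distortion difference. Unless the input letter is already determined, this forces \eqref{eq:res}.

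We then apply this to the code conditioned on rare events. It follows that two posterior samples with small slack have nearby codewords, except with exponentially small probability. The information density is therefore governed by nearby codewords, whose total likelihood ratio fluctuates by only $o(\sqrt n)$ on the logarithmic scale.

\section{Near-Optimal Reconstructions Ignore the Noise}\label{sec:rigid}

\begin{proposition}\label{prop:exact}
If $\gamma=o(n)$, then $H(\hat S|S)=o(n)$.
\end{proposition}

Let $Y^*$ be a second channel output, independent of $Y$ given $S$. Since $H(\hat S|S)\le H(g(Y)|g(Y^*))$ and $m\le Kn$, Fano's inequality, applied letter by letter, reduces the proposition to
\begin{equation}\label{eq:goal}
\E d_H(g(Y),g(Y^*))=o(n).
\end{equation}

\subsection{A Two-Receiver Inequality}

\begin{lemma}\label{lem:two}
There is a constant $\kappa>0$ such that any two reconstructions $A,B$, jointly distributed with $S$, satisfy
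\[
\kappa\,\E d_H(A,B)\le I(S;A,B)+\tfrac\lambda2\E[d(S,A)+d(S,B)]-L(p).
\]
\end{lemma}

\begin{pf}
For a single letter with distribution $\mu$ and any $a,b\in\hat{\m S}$,
\[
L(\mu)\le\min\Big\{\lambda\min_c\E_\mu d(\cdot,c),\ -\E_\mu\log\tfrac12\big(e^{-\lambda d(\cdot,a)}+e^{-\lambda d(\cdot,b)}\big)\Big\}.
\]
Both terms are at most $\frac\lambda2\E_\mu[d(\cdot,a)+d(\cdot,b)]$. If $a\ne b$, one of them is strictly smaller, because $d$ is tie-free. By compactness in $(\mu,\lambda)$, it is smaller by at least a constant $\kappa>0$.

Given $(A,B)$, let $\mu_j$ be the posterior of $S_j$. Pass the letters $S_j$ independently through the test channels attaining $L(\mu_j)$. The output $\tilde S$ has $I(S;\tilde S)\le I(S;A,B)+\sum_jI(S_j;\tilde S_j|A,B)$, so $L(p)\le I(S;A,B)+\sum_j\E L(\mu_j)$. Now use the single-letter bound with $(a,b)=(A_j,B_j)$.
\end{pf}

In particular, any two outputs $Y,Y'$ that each have law $W_X$ given $S$ satisfy
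\begin{equation}\label{eq:two}
\kappa\,\E d_H(g(Y),g(Y'))\le\gamma+I(S;Y'|Y).
\end{equation}

\subsection{The Gaussian Channel}

We use the rotation argument of Kindler and O'Donnell \cite{ko}. Write $Y=X+Z$ and $Y^*=X+Z^*$, fix $k\ge1$, and put
\[
Y^{(l)}=X+Z\cos\frac{l\pi}{2k}+Z^*\sin\frac{l\pi}{2k},\qquad l=0,\dots,k.
\]
The average $\bar Y$ of $Y^{(l)}$ and $Y^{(l+1)}$ has noise variance $\cos^2\frac{\pi}{4k}$, and their difference is independent of $(S,\bar Y)$. So $\bar Y$ is a sufficient statistic for the pair, and its differential entropy is at most that of $Y^{(l)}$. Hence
\[
I(S;Y^{(l+1)}|Y^{(l)})=I(S;\bar Y)-I(S;Y^{(l)})\le-n\log\cos\frac{\pi}{4k}\le\frac n{k^2}.
\]
By \eqref{eq:two} and the triangle inequality, $\kappa\,\E d_H(g(Y),g(Y^*))\le k\gamma+n/k$. As $k$ is arbitrary, \eqref{eq:goal} follows.

\subsection{The Discrete Channel}

Let $\alpha>0$ be the smallest entry of $W$. Merging equivalent inputs, we assume that the rows of $W$ are distinct. Put $\Omega=(S,Y^*)$, and let $y^{i,b}$ be $y$ with its $i$th letter replaced by $b$. The next lemma is proved in Appendix~\ref{app:local}.

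\begin{lemma}\label{lem:local}
Suppose $\gamma=o(n)$. Every subsequence has a further subsequence along which there are maps $\phi=\phi_\Omega:\m Y^n\to\hat{\m S}^m$ with $\E d_H(\phi(Y),g(Y))=o(n)$ and the following property. For every $\zeta>0$ there are a constant $M$ and sets $J_1,\dots,J_n\subset[m]$, determined by $S$, with $\sum_i|J_i|\le Mn$, such that for an independent uniform index $i$,
\[
\Pr\big(\phi(Y^{i,b})\text{ agrees with }\phi(Y)\text{ outside }J_i\text{ for all }b\big)\ge1-\zeta-o(1).
\]
\end{lemma}

We show that $H(X|Y)=o(n)$ along such a subsequence, and hence along the whole sequence. Since $I(S;Y^*|Y)\le H(X|Y)$, \eqref{eq:two} then gives \eqref{eq:goal}.

Let $\pi_y$ be the posterior of $S$ given $Y=y$. Draw $S'\sim\pi_Y$, independently of $\Omega$ given $Y$, and put $X'=f(S')$. Let $\omega_{\hat s}$ be the distribution proportional to $p(s)e^{\jmath(s)-\lambda d(s,\hat s)}$. Its normalizing constant is at most one by \eqref{eq:dual}, so
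\begin{equation}\label{eq:gibbs}
\E\,\KL(\pi_Y\|\omega_{\phi(Y)})\le I(S;Y)-L(p)+\lambda\E d(S',\phi(Y))=\gamma+o(n)=o(n).
\end{equation}

We make this estimate local by revealing a few random pieces of $S'$, as in the pinning method of \cite{mon}. Fix $\zeta,\tau>0$ and put $U_i=(S'_{J_i},X'_i)$. Let $i,i_1,i_2,\dots$ be independent uniform indices, and let $T$ be uniform on $\{0,\dots,\lceil\tau n\rceil-1\}$. Let $\Theta$ consist of $i_1,\dots,i_T$ and $U_{i_1},\dots,U_{i_T}$. Denote by $A_y$ and $B_y$ the conditional laws of $U_i$ given $\Theta$ when $S'$ has law $\pi_y$ and $\omega_{\phi(y)}$, respectively. The chain rule and \eqref{eq:gibbs} give
\[
\E\,\KL(A_Y\|B_Y)\le\frac{o(n)}{\tau n}\to0 .
\]
The joint probability of $(\Omega,Y,S')$ has the form $P(\Omega)W(y|f(s))\pi_y(s')$. Changing one letter of $y$ changes it by a factor of at most $\alpha^{-3}$, and does not change $\Theta$. Therefore
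\begin{equation}\label{eq:tv}
\max_b\|A_{Y^{i,b}}-B_{Y^{i,b}}\|_1\to0\quad\text{in probability}.
\end{equation}

With probability at least $1-2\zeta-o(1)$, the event in Lemma~\ref{lem:local} holds and $|J_i|\le M/\zeta$. In that case, as functions of the value $(\sigma,x)$ of $U_i$,
\[
A_{Y^{i,b}}(\sigma,x)\propto A_Y(\sigma,x)\frac{W(b|x)}{W(Y_i|x)},\qquad
B_{Y^{i,b}}(\sigma,x)\propto B_Y(\sigma,x)e^{-\lambda\Delta_b(\sigma)},
\]
where $\Delta_b(\sigma)=\sum_{j\in J_i}[d(\sigma_j,\phi_j(Y^{i,b}))-d(\sigma_j,\phi_j(Y))]$.

Fix $\varepsilon>0$, and suppose that two values $(\sigma,x),(\sigma',x')$ with $x\ne x'$ both have $A_Y$-mass at least $\varepsilon$. They then have $A_{Y^{i,b}}$-mass at least $\alpha^2\varepsilon$. Taking ratios and using \eqref{eq:tv}, we get, outside an event of vanishing probability,
\[
\log\frac{W(b|x)W(Y_i|x')}{W(Y_i|x)W(b|x')}=\lambda\big[\Delta_b(\sigma')-\Delta_b(\sigma)\big]+o(1)\quad\text{for all }b.
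\]
The rows are distinct, so the left side is nonzero for some $b$. Since $|J_i|\le M/\zeta$, the bracket lies in a fixed finite subset of $\mathbb G$. For large $n$ this contradicts non-resonance.

So, with probability at least $1-2\zeta-o(1)$, the law $A_Y$ puts mass at least $1-\varepsilon|\m X||\m S|^{M/\zeta}$ on a single value of $x$. As $\varepsilon$ is arbitrary,
\begin{align*}
H(X|Y)=H(X'|Y,\Omega)&\le I(S';\Theta|Y,\Omega)+\sum_{l=1}^nH(X'_l|\Theta,Y,\Omega)\\
&\le\tau n\,(M\log|\m S|+\log|\m X|)+2\zeta n\log|\m X|+o(n).
\end{align*}
Letting $\tau\to0$ and then $\zeta\to0$ completes the proof of Proposition~\ref{prop:exact}.

\subsection{Perturbed Noise}

Conditioning on a rare event alters both the source and the channel. The source was arbitrary to begin with, and the next result handles the channel.

\begin{proposition}\label{prop:pert}
Let $(S,Y)$ have any joint law with $S\sim p$ such that
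\[
\E\,\KL(P_{Y|S}\|W_X)=o(n),\qquad I(S;Y)+\lambda\E d(S,g(Y))-L(p)=o(n).
\]
Then $H(g(Y)|S)=o(n)$.
\end{proposition}

\begin{pf}
By Marton's inequality \cite{mar}, any law $\nu$ can be coupled to a product law $\nu'$ on $n$ letters with expected Hamming distance at most $\sqrt{n\KL(\nu\|\nu')/2}$. So there is $Y^\circ$, with law $W_X$ given $S$, such that $J=\{i:Y_i\ne Y_i^\circ\}$ has $\E|J|=o(n)$, and hence $H(J)=o(n)$. Put
\[
U_1=Y,\qquad U_2=(J,Y_{J^c}),\qquad U_3=Y^\circ .
\]
We claim that
\begin{equation}\label{eq:equiv}
I(S;U_l|U_{l'})=o(n)\quad\text{whenever }|l-l'|=1 .
\end{equation}
For $l=2$ this information is at most $H(J)$. For $l=1$, let $q$ be uniform on $\m Y$ for a DMC, and $q(y)=e^{-|y|}/2$ for the AWGN channel. By the chain rule and $W(y|x)\le1$,
\[
I(S;Y|U_2)\le\E\,\KL(P_{Y_J|S,U_2}\|q^{\otimes J})\le\E\,\KL(P_{Y|S,J}\|W_X)+\E\sum_{i\in J}\log\frac1{q(Y_i)}.
\]
The first term is at most $o(n)+H(J)$. The second is $o(n)$ as well. In the Gaussian case this follows from Cauchy--Schwarz, since the divergence assumption and the Donsker--Varadhan inequality give $\E\|Y\|^2=O(n)$. The case $l=3$ is identical.

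Choose positive integers $t=o(n)$ so that the informations in \eqref{eq:equiv} are $o(t)$. Draw $T$ uniformly from $\{0,\dots,t-1\}$, let $F$ be the set formed by $T$ independent uniform indices in $[m]$, and put $\Theta=(F,S_F)$. Then $H(\Theta)=o(n)$, and by the chain rule
\[
\sum_jI(S_j;U_l|U_{l+1},\Theta)\le\frac mt I(S;U_l|U_{l+1})=o(n),\qquad l=1,2.
\]
Let $\hat S^{(1)}=g(Y)$, and for $l=2,3$ let $\hat S^{(l)}$ be a Bayes reconstruction from $(U_l,\Theta)$. By Pinsker's inequality, adding $U_l$ to $(U_{l+1},\Theta)$ lowers the Bayes risk by only $o(n)$. Thus $\E d(S,\hat S^{(l+1)})\le\E d(S,\hat S^{(l)})+o(n)$. Also $I(S;\hat S^{(l)},\hat S^{(l+1)})\le I(S;Y)+o(n)$ by \eqref{eq:equiv}. Two applications of Lemma~\ref{lem:two} give $\E d_H(\hat S^{(1)},\hat S^{(3)})=o(n)$.

Given $\Theta$, the source $P_{S|\Theta}$ is sent over the true channel with output $Y^\circ$ and is decoded as $\hat S^{(3)}$. We have $I(S;Y^\circ|\Theta)\le I(S;Y)+o(n)$. Combining the optimal test channels of the conditional sources gives $\E L(P_{S|\Theta})\ge L(p)-H(\Theta)$. So the mean slacks of these conditional codes, which are nonnegative, average to $o(n)$. Proposition~\ref{prop:exact} holds for all sequences of sources and codes, hence uniformly. With Markov's inequality it gives $H(\hat S^{(3)}|S,\Theta)=o(n)$. Finally,
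\[
H(\hat S^{(1)}|S)\le H(\Theta)+H(\hat S^{(3)}|S,\Theta)+H(\hat S^{(1)}|\hat S^{(3)})=o(n).
\]
\end{pf}

\section{Proof of Theorem~\ref{thm:thr}}\label{sec:thr}

Let $G=\{(s,y):\ell\le\eta_nn\}$. Let $\dist(x,x')$ be $\|x-x'\|^2$ for the AWGN channel and $d_H(x,x')$ for a DMC. Draw $S'$ from the posterior $\pi_Y$, independently of $S$ given $Y$, and put $X'=f(S')$.

\begin{lemma}\label{lem:far}
For each $\epsilon>0$, the event
\[
F_\epsilon=\{(S,Y)\in G,\ (S',Y)\in G,\ \dist(X,X')>\epsilon n\}
\]
has exponentially small probability.
\end{lemma}

\begin{pf}
Otherwise $\Pr(F_\epsilon)=e^{-o(n)}$ along a subsequence. Let $P$ be the law of $(S,S',Y)$ and let $\bar P=P(\cdot|F_\epsilon)$, with source marginal $\bar p$. Then $\bar P$ is symmetric in $S,S'$, and $\KL(\bar P\|P)=o(n)$. In the rest of this proof, all expectations and informations are taken under $\bar P$.

The function $\jmath+\log(p/\bar p)$ satisfies the inequality in \eqref{eq:dual} for $\bar p$, so $L(\bar p)\ge\E\jmath(S)-\KL(\bar p\|p)$. Also
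\[
\E\imath+\KL(\bar P_{SY}\|P_{SY})=\KL(\bar P_{SY}\|p\times P_Y)\ge I(S;Y)+\KL(\bar p\|p).
\]
Together these give
\[
I(S;Y)+\lambda\E d(S,\hat S)-L(\bar p)\le\E\ell+\KL(\bar P\|P)\le o(n).
\]
Proposition~\ref{prop:pert} yields $H(\hat S|S)=o(n)$. Since $I(S;\hat S)+\lambda\E d(S,\hat S)\ge L(\bar p)$, we also get $I(S;Y|\hat S)=o(n)$, and likewise for $S'$. Moreover $I(S;S'|Y)\le\KL(\bar P\|P)$, because $S,S'$ are conditionally independent under $P$. Therefore
\[
I(S';Y|S)\le H(\hat S|S)+I(S';Y|\hat S)+I(S';S|Y)=o(n).
\]
It follows that $\E\,\KL(\bar P_{Y|SS'}\|W_X)=I(S';Y|S)+\E\,\KL(\bar P_{Y|S}\|W_X)=o(n)$. By symmetry the same holds with $X'$ in place of $X$. However, every law $\nu$ satisfies
\[
\KL(\nu\|W_x)+\KL(\nu\|W_{x'})\ge-2\log\int\sqrt{W_xW_{x'}}\ge c\,\dist(x,x'),
\]
with $c>0$ depending only on the channel. This contradicts $\dist(X,X')>\epsilon n$.
\end{pf}

Choose $\epsilon_n\to0$ so slowly that $\Pr(F_{\epsilon_n})\le n^{-6}$ for large $n$. Let $N(s)=\{s':\dist(f(s),f(s'))\le\epsilon_nn\}$, and for $p(s)>0$ put
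\[
\Lambda_s(y)=\log\sum_{s'\in N(s)}p(s')\frac{W(y|f(s'))}{W(y|f(s))}.
\]
By Bayes' rule,
\begin{equation}\label{eq:bayes}
\imath=-\Lambda_S(Y)+\log\pi_Y(N(S)).
\end{equation}

Write $G_y=\{s:(s,y)\in G\}$. The probability that $S\in G_Y$ and $\pi_Y(G_Y)\le2n^{-3}$ is at most $2n^{-3}$. By Markov's inequality, the probability that $S\in G_Y$ and $\pi_Y(G_Y\setminus N(S))>n^{-3}$ is at most $n^{-3}$. Outside these two events, the last term of \eqref{eq:bayes} is at least $-3\log n$ on $G$. It is never positive.

It remains to show that $\Lambda_s(Y)$ concentrates given $S=s$. Let $-r(s)$ be its median. For the AWGN channel, the gradient of $\Lambda_s$ is an average of vectors $f(s')-f(s)$. So $\Lambda_s$ is $\sqrt{\epsilon_nn}$-Lipschitz, and Gaussian concentration applies.

For a DMC, let $q_i(y)$ be the probability under $\pi_y(\cdot|N(s))$ that $f(s')_i\ne f(s)_i$. Jensen's inequality gives
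\[
\Lambda_s(y)-\Lambda_s(y')\le\sum_{i:y_i\ne y_i'}c_i(y),\qquad c_i(y)=2q_i(y)\log\frac1\alpha .
\]
Here $\sum_iq_i(y)^2\le\sum_iq_i(y)\le\epsilon_nn$. By Talagrand's inequality \cite[Ch.~4]{led}, a function of independent letters with this property and with $\sum_ic_i(y)^2\le\sigma^2$ deviates from its median by more than $2t\sigma$ with probability at most $4e^{-t^2}$.

In both cases $\Pr(|\Lambda_S(Y)+r(S)|>ct\sqrt{\epsilon_nn})\le4e^{-t^2}$ for a constant $c$. The theorem follows with $a_n=c\sqrt{\epsilon_nn}+3\log n$.

\section{Proofs of Theorems~\ref{thm:mean} and~\ref{thm:sim}}\label{sec:main}

We need two standard facts about the channel, proved in Appendix~\ref{app:chan}. The second is a form of unequal message protection \cite{csi80,std}, which is also the basis of the scheme in \cite{wik}.

\begin{lemma}\label{lem:chi}
There is a function $\chi(x,y)$ such that $\E e^{\imath-\chi(X,Y)}\le n^{O(1)}$ for every code. Moreover, uniformly in the input $x$ and in $z\in\mathbb R$, for $Y\sim W_x$ and fixed $\theta>0$,
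\[
\E(\chi-nC)^+=O(\sqrt n),\quad
\Pr(\chi\ge z)\le\Phi\Big(\frac{nC-z}{\sqrt{nV}}\Big)+o(1),\quad
\Pr(\chi\le nC-\theta b_n)\ge n^{-\theta^2/2-o(1)}.
\]
\end{lemma}

Consequently $\imath\le\chi+O(\log n)$ except with probability $n^{-3}$, and
\begin{equation}\label{eq:plus}
\E(\imath-nC)^+=O(\sqrt n).
\end{equation}

\begin{lemma}\label{lem:uep}
There are channel codes for the positive integers that deliver message $k$ correctly with probability at least $\Phi\big((nC-\log k)/\sqrt{nV}\big)-o(1)$, uniformly in $k$. For fixed $\theta>1$, the error probability is $o(n^{-1/2})$ uniformly over $\log k\le nC-\theta b_n$.
\end{lemma}

\begin{pf}[Proof of Theorem~\ref{thm:mean}]
We must bound $\E\xi=\gamma+\E[nC-\imath]$, in which both terms are nonnegative. Take $\eta_n=1/\log n$. If $\Pr(\ell>\eta_nn)\ge n^{-1/2}\log^2n$, then $\gamma\ge\sqrt n\log n-1$, which is more than enough. So assume the opposite.

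Fix $0<\theta<\theta'<1$ and apply Theorem~\ref{thm:thr} with $t=\sqrt{3\log n}$, so that $ta_n=o(b_n)$. Suppose that $r(S)>nC-\theta b_n$ and $\chi\le nC-\theta'b_n$. Outside an event of probability $O(n^{-3})$, we then have $\imath<r(S)-ta_n$, and \eqref{eq:down} forces $\ell>\eta_nn$. By Lemma~\ref{lem:chi},
\[
\Pr\big(r(S)>nC-\theta b_n\big)\,n^{-\theta'^2/2-o(1)}\le n^{-1/2}\log^2n+O(n^{-3}).
\]
Thus $r(S)\le nC-\theta b_n$ with probability tending to one. By \eqref{eq:up} and \eqref{eq:plus}, $\E[nC-\imath]\ge(\theta-o(1))b_n$. Let $\theta\to1$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:sim}]
By \eqref{eq:plus}, $\xi\le\eta_nn$ implies $\ell\le(\eta_n+n^{-1/4})n$ outside an event of vanishing probability. Apply Theorem~\ref{thm:thr} with this larger sequence and with $t\to\infty$ slowly. We obtain $a=o(\sqrt n)$, with $a/\log n\to\infty$, such that
\[
G'=\{\xi\le\eta_nn,\ |\imath-r(S)|\le a,\ \imath\le\chi+a\}
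\]
differs from $\{\xi\le\eta_nn\}$ by an event of vanishing probability. By Lemma~\ref{lem:chi}, uniformly in $s$,
\begin{equation}\label{eq:w}
w(s)\triangleq\Pr(G'|S=s)\le\Phi\Big(\frac{nC-r(s)}{\sqrt{nV}}\Big)+o(1).
\end{equation}

The quantizer simulates the original code by rejection sampling, in the spirit of \cite{hjmr}. Draw $Y(1),Y(2),\dots$ independently from $P_Y$, and use $g(Y(1)),g(Y(2)),\dots$ as the table. If $w(s)<1/n$, output $1$. Otherwise accept each $k$ independently with probability
\[
1\{(s,Y(k))\in G'\}\,e^{\imath(s,Y(k))-r(s)-a}\le1,
\]
and output the first accepted index $k^*$. This index is geometric with mean $e^{r(s)+a}/w(s)$. It is independent of $Y(k^*)$, which has the law of $Y$ given $S=s$ and $G'$.

With probability at least $1-1/n$ we have $\log k^*\le r(s)+a+2\log n$. By \eqref{eq:w}, the code of Lemma~\ref{lem:uep} therefore delivers $k^*$ with probability at least $w(s)-o(1)$, independently of $Y(k^*)$. The expected reward is thus at least $\E[\psi_n(S,\hat S)1_{G'}]-o(1)$. Some realization of the table and of the acceptance decisions does at least as well.

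If $\E\xi=o(n)$, then $\E|\xi|=o(n)$ by \eqref{eq:plus} and $\E\max(-\ell,0)\le1$. We may then choose $\eta_n\to0$ with $\Pr(\xi\le\eta_nn)\to1$.
\end{pf}

\section{Auxiliary Results}\label{sec:aux}

\subsection{Stationary Sources}

\begin{pf}[Proof of Corollary~\ref{cor:hmm}]
By subadditivity $\mathsf D(mR)\ge mD(R)$, so $L(p)\ge nC+\lambda mD(\rho C)$. Theorem~\ref{thm:mean} gives the lower bound.

For a function of an irreducible aperiodic chain, Appendix~\ref{app:quant} constructs quantizers with $e^{mR+O(\sqrt m)}$ codewords and expected distortion at most $mD(R)+O(\sqrt m)$, uniformly for $R$ slightly below $\rho C$. Take $mR=nC-\theta b_n$ with $\theta>1$, and use the code of Lemma~\ref{lem:uep}. Channel errors add $o(\sqrt n)$, so the expected distortion is at most $mD(\rho C)+(\theta+o(1))b_n/\lambda$. Let $\theta\to1$.
\end{pf}

\subsection{Resonant Slopes}

\begin{proposition}
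For the $\mathrm{BSC}(\delta)$ with Hamming distortion, the conclusion of Theorem~\ref{thm:mean} fails at every resonant $\lambda$ for some source with $m=O(n)$.
\end{proposition}

\begin{pf}
Let $\lambda=\beta/k$ for an integer $k\ge1$. Let $S$ consist of $n$ fair bits, each repeated $k$ times. A Bayes reconstruction may be taken constant on each group. So, with $h_b$ the binary entropy,
\[
L(p)=n\min_D\,[\log2-h_b(D)+\beta D]=n(C+\beta\delta).
\]
Sending the $n$ bits uncoded gives $\lambda\E d(S,\hat S)=n\beta\delta=L(p)-nC$.
\end{pf}

\section{Discussion: The Remaining Cases}\label{sec:disc}

In an admissible setting, the threshold effect discussed in \cite{kop} is a property of every code near Shannon's bound, whatever the memory of the source. By Theorem~\ref{thm:sim}, whatever such a code gains over fixed-rate separation in a bounded figure of merit can also be gained, up to $o(1)$, by letting the quantization rate depend on the source sequence.

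The results are asymptotic. We give no rates for the $o(1)$ terms, and we do not rule out gains at short blocklengths or far from Shannon's bound. For a general source, such as a non-ergodic one, Shannon's bound may itself be loose, and then so is Theorem~\ref{thm:mean}.

Some restriction on the alphabets is necessary, since uncoded transmission of a Gaussian source over the AWGN channel is optimal under squared error when $m=n$. We leave open bounded sources with real-valued reproduction, distortion measures with ties, and channels with zero entries. We also leave open the behavior of a given source at a resonant slope.

\appendices

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

The argument follows the junta theorems of Friedgut \cite{fri} and of Kindler and Safra \cite{ks}. Fix $s$ and $j$, and view $g_j(Y)$ as a standard basis vector in $\mathbb R^{\hat{\m S}}$. Let $w_T$, $T\subset[n]$, be the squared norms of its Efron--Stein components under $W_{f(s)}$ \cite[Ch.~8]{od}. They sum to one. If $Y^B$ is $Y$ with the letters in $B$ redrawn from the channel, then
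\[
v(B)\triangleq\Pr\big(g_j(Y)\ne g_j(Y^B)\mid S=s\big)=\sum_{T\cap B\ne\emptyset}w_T .
\]
For an integer $k\ge1$ put
\[
M_k=\sum_Tw_T\min(|T|,k),\qquad I_i=\sum_{T\ni i,\,|T|\le k}w_T,\qquad N_k=\{i:I_i\ge1/k\}.
\]
The sets $N_k$ increase with $k$, and $|N_k|\le k^2$ because $\sum_iI_i\le M_k\le k$. Write $\langle\cdot\rangle$ for $\frac1n\E\sum_j$, the expectation being over $S$.

Let $B$ contain each index independently with probability $1/k$. Then $I(S;Y^B|Y)\le(n/k)\log|\m Y|$, and $B$ meets $T$ with probability at least $\min(|T|,k)/(2k)$. So \eqref{eq:two} gives, for each fixed $k$,
\begin{equation}\label{eq:Mk}
\langle M_k\rangle\le c_0+o(1),\qquad c_0=2\kappa^{-1}\log|\m Y|.
\end{equation}

We next show that the letters outside $N_k$ matter little. On a product space whose atoms have mass at least $\alpha$ in each coordinate, hypercontractivity \cite[Ch.~10]{od} bounds the $L^2$ norm of the part of degree at most $h$ of any function by $c(h,\alpha)$ times the $L^{4/3}$ norm of the function. Apply this to the coordinates of $g_j(Y)-g_j(Y^B)$, as functions of the original and the redrawn letters. They take values in $\{0,\pm1\}$ and are nonzero with probability at most $v(B)$. We get, for every $B$,
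\begin{equation}\label{eq:hyp}
\sum_{T\cap B\ne\emptyset,\ |T|\le h}w_T\le c_h\,v(B)^{3/2}.
\end{equation}

Now let $B$ contain each index outside $N_k$ independently with probability $1/k$. We have $v(B)\le\sum_{i\in B}I_i+M_k/k$ and $\E(\sum_{i\in B}I_i)^2\le(M_k^2+M_k)/k^2$. Thus $\E v(B)^{3/2}\le((2M_k+1)/k)^{3/2}$. Each $T\not\subset N_k$ meets $B$ with probability at least $1/k$, so \eqref{eq:hyp} gives
\[
\sum_{T\not\subset N_k,\ |T|\le h}w_T\le c_h(2M_k+1)^{3/2}k^{-1/2}.
\]
The left side is at most one, so it is also bounded by the $2/3$ power of the right side. Sets larger than $h$ have total weight at most $M_h/h$. By \eqref{eq:Mk},
\[
\limsup_n\,\langle v([n]\setminus N_k)\rangle\le c_h^{2/3}(2c_0+K)k^{-1/3}+c_0/h .
\]
Since $h$ is arbitrary, the left side tends to zero as $k\to\infty$.

Next, $\sum_{i\in N_k}v(\{i\})=\sum_Tw_T|T\cap N_k|\le M_{k^2}$. Pass to a subsequence along which $\langle\sum_{i\in N_k}v(\{i\})\rangle$ converges for every $k$, say to $\mu_k$. These limits increase to some $\mu_\infty\le c_0$. Choose $k_n\to\infty$ so slowly that
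\[
\langle v([n]\setminus N_{k_n})\rangle\to0,\qquad\Big\langle\sum_{i\in N_{k_n}}v(\{i\})\Big\rangle\to\mu_\infty .
\]
Let $\phi_j(y)$ be $g_j$ evaluated at the sequence equal to $y$ on $N_{k_n}$ and to $Y^*$ elsewhere. The first limit says that $\E d_H(\phi(Y),g(Y))=o(n)$.

Given $\zeta$, fix $k$ with $\mu_\infty-\mu_k\le\alpha\zeta$, and let $J_i$ be the set of $j$ whose set $N_k$ contains $i$. Then $\sum_i|J_i|\le k^2Kn$. Redrawing $Y_i$ changes $\phi_j$ with probability $v(\{i\})$ if $i\in N_{k_n}$, and never otherwise. So for uniform $i$ it changes $\phi$ outside $J_i$ with probability at most $\alpha\zeta+o(1)$. The redrawn letter takes each value with probability at least $\alpha$, which proves the lemma.

\section{Proofs of Lemmas~\ref{lem:chi} and~\ref{lem:uep}}\label{app:chan}

\begin{pf}[Proof of Lemma~\ref{lem:chi}]
Let $\chi=\log(W(y|x)/Q_x(y))$. For the AWGN channel take $Q_x=\m N(0,1+\Gamma)^{\otimes n}$. For a DMC let $Q_x$ be the i.i.d.\ output law induced by the type of $x$. There are polynomially many distinct $Q_x$, and $\E e^{\imath-\chi}=\E[Q_X(Y)/P_Y(Y)]$ is at most their number.

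Given $x$, and after a rotation in the Gaussian case, $\chi$ is a sum of $n$ independent terms with a uniformly bounded exponential moment. Its mean is at most $nC$ and its variance is $O(n)$, which gives the first estimate.

For the other two it suffices to consider sequences of inputs along which $\E\chi/n$ converges. If the limit is below $C$, both follow from Chebyshev's inequality. If it equals $C$, then the power or the type of $x$ tends to the unique optimal one, so the variance is $nV+o(n)$. The estimates then follow from the central limit theorem and Cram\'er's moderate deviation theorem \cite[Ch.~VIII]{pet}. The latter gives probability $n^{-\theta^2/2+o(1)}$ for a deviation of $\theta b_n$ below the mean.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:uep}]
We use Feinstein's greedy construction. Let $Q$ be the i.i.d.\ capacity-achieving output law. For a DMC let $X$ be i.i.d.\ with the optimal input distribution. For the AWGN channel let $X$ be $\m N(0,\Gamma)^{\otimes n}$ conditioned on $n\Gamma-1\le\|X\|^2\le n\Gamma$, an event of probability $\Theta(n^{-1/2})$. In both cases the output law is at most $nQ$ for large $n$.

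The set $T_k(x)=\{y:W(y|x)\ge kn^3Q(y)\}$ has $Q$-mass at most $1/(kn^3)$. For $k\le e^{2nC}$ choose codewords $x_k$ in turn, with decoding sets $T_k(x_k)\setminus\bigcup_{l<k}T_l(x_l)$. The union has output probability $O(1/n)$. Averaging over $X$, some choice of $x_k$ is decoded correctly with probability at least
\[
\Pr\Big(\log\frac{W(Y|X)}{Q(Y)}\ge\log k+3\log n\Big)-O(1/n).
\]
The same two limit theorems finish the proof. For $k>e^{2nC}$ the claim is trivial.
\end{pf}

\section{Quantizers for Hidden Markov Sources}\label{app:quant}

We use two properties of a letterwise function of a stationary irreducible aperiodic finite chain. First, the mutual information between the past and the future is at most a constant $c$. Second, every function of $m$ letters with Hamming-Lipschitz constant $O(1)$ has variance $O(m)$ \cite{pau}.

For $R$ slightly below $\rho C$, put $D=D(R)$, and let $-1/\lambda_0$ be a slope of $D(\cdot)$ at $R$, so that $0<\lambda_0\le\lambda$. Let $l=\lfloor\sqrt m\rfloor$. At a cost of $O(\sqrt m)$ we may assume that $l$ divides $m$. Split an optimal test channel for $kl$ letters into $k$ blocks. By the first property, the informations of the blocks sum to at most $k(lR+c)$. Convexity and $k\to\infty$ then give an $l$-letter test channel with information at most $lR+c$ and distortion at most $lD$. Let $Q$ be the product of $m/l$ copies of its output law, and put
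\[
h_s(t)=-\log\sum_{\hat s}Q(\hat s)e^{-td(s,\hat s)}-tmD,\qquad0\le t\le2\lambda .
\]
This function is concave in $t$. Its mean $h=\E h_S$ satisfies $h\le mR+O(\sqrt m)$, by the choice of $Q$. It also satisfies $h(\lambda_0)\ge mR$, by the second formula for $L(p)$. By the second property, $h_S(t)$ has standard deviation at most some $\sigma=\Theta(\sqrt m)$ for every $t$.

Let $t_0$ maximize $h$, and let $[t_-,t_+]=\{t:h(t)\ge h(t_0)-9\sigma\}$. With probability at least $1/2$, $|h_S-h|\le4\sigma$ at the five points $\lambda_0$, $t_0$, $t_-$, $t_+$ and $(t_-+t_+)/2$. Fix such an $s$. By concavity, $h_s$ attains its maximum at some $t\in[t_-,t_+]$. Its values at the two endpoints and the midpoint then give $h_s(t)\le mR+O(\sqrt m)$.

At this maximizer $th_s'(t)\ge0$. Also $h_s'(t)\le0$ unless $t=2\lambda$, in which case $h_s'(t)\le(h_s(t)-h_s(\lambda_0))/\lambda=O(\sqrt m)$. Let $\nu\propto Qe^{-td(s,\cdot)}$. Under $\nu$, the distortion has mean $\bar d=mD+h_s'(t)\le mD+O(\sqrt m)$, and it is a sum of $m/l$ independent terms of size $O(l)$. For a large constant $c'$, it lies within $c'l$ of $\bar d$ with $\nu$-probability at least $1/m$. This follows from Chebyshev's inequality if its standard deviation is at most $c'l/2$, and from the Berry--Esseen theorem otherwise. Undoing the tilt,
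\[
Q\big(d(s,\cdot)\le\bar d+c'l\big)\ge\frac1m\exp\big(th_s'(t)-h_s(t)-tc'l\big)\ge e^{-mR-O(\sqrt m)}.
\]

By random coding, some codebook of size $e^{mR+O(\sqrt m)}$ therefore covers a set of probability at least $1/4$ within distortion $mD+O(\sqrt m)$. The distortion to the nearest codeword is a Lipschitz function of $s$, so its standard deviation is $O(\sqrt m)$. Hence its mean is at most $mD+O(\sqrt m)$.

\end{document}
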